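# Bisimulation-Invariant First-Order Updates with Perfect Recall Are Pattern Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Action models miss some epistemic dynamics, and so do communication patterns. How many more update mechanisms remain to be found? We settle this for first-order definable updates that have finitely many events, change no facts, and satisfy perfect recall. On S5 models with local variables, such an update preserves collective bisimilarity if and only if it is update equivalent to a pattern model, that is, an action model whose actions carry communication graphs. This holds over all models and also over finite models. The same class is obtained by executing one fixed communication pattern, with history variables, and then one action model. Action models alone give exactly those updates in the class that split each information set into boundedly many parts. We derive a corresponding theorem for standard bisimulation and non-local variables. Finally, if every agent has infinitely many variables, first-order definability and invariance can be replaced by two other conditions: the update depends on finitely many variables, and statements about its result, including which event occurred, reduce to the logic of distributed knowledge.

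## 1 Introduction

Action models [1], reading events [2], and communication patterns [8] can each be added to the logic of distributed knowledge without increasing its expressivity. They differ in *update expressivity* [13], which concerns the transformations of epistemic models that they define. Castañeda, van Ditmarsch, Rosenblueth, and Velázquez [9] proved that action models and communication patterns are incomparable in this respect.

Such a separation shows that a mechanism is incomplete. To show that one is complete, we need a class of updates that is defined without reference to any mechanism. Static modal logic suggests a candidate. Its formulas express exactly the first-order properties that are invariant under bisimulation, over all models [3] and over finite models [20]. Which first-order *updates* are invariant under bisimulation?

The answer is given by the *pattern models* of [21, 10], which combine preconditions with communication graphs. Throughout, an update has finitely many events, changes no facts, and satisfies perfect recall. Models are S5 models with local variables, except in item 3. We prove the following.

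1. A first-order update is invariant under collective bisimulation iff it is update equivalent to a multi-pointed pattern model (Theorem 16).
2. Among these updates, action models correspond to those that split each information set into boundedly many parts. Reading events correspond to those defined without mentioning variables (Corollary 17).
3. For standard bisimulation on arbitrary S5 models, the invariant first-order updates are, up to equivalence, action models with one additional feature: an action may reveal the entire world to an agent (Theorem 18).
4. Suppose that every agent has infinitely many variables. If an update depends on finitely many variables, and its modalities can be eliminated even when formulas name the last event, then it is equivalent to a pattern model (Theorem 20).
5. Every pattern model factors into one fixed communication pattern, in the history-based semantics of [9], and one action model (Theorem 21). The history variables cannot in general be omitted (Proposition 23).

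Items 1–3 also hold when both invariance and equivalence are restricted to finite models.

Earlier characterizations of action models describe the temporal models that they generate [5], or their effects on a given finite model [12]. There the action model is chosen after the epistemic model, whereas we need one finite object that works on every model. Van Benthem's safety theorem [4] is closer in spirit. It classifies the first-order relations for which every bisimulation remains a bisimulation. Our updates also copy worlds, and we only assume that their results are bisimilar in some way. The formulas defining their relations need not be safe.

Our method builds on that of Dawar and Otto [11], Otto [19], and Canavoi and Otto [7]. They characterize static languages by passing to bisimilar models with many duplicates and no short cycles. The new step is a classification of the *definable equivalence relations* in such models (Proposition 14). Each class turns out to be determined by the local states of some group of agents together with finitely much modal information. The group gives the communication graph, and the modal information gives the action.

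Sect. 2 defines the structures and updates. Sect. 3 develops generic models, and Sect. 4 uses them to prove items 1–3. Sect. 5 treats reducible updates and Sect. 6 the history-based normal form.

## 2 Pattern models and first-order updates

### 2.1 Language and semantics

Fix a finite set $A$ of at least two agents. Each agent $a$ has a finite or countable set $P_a$ of *local variables*, and $P$ is the disjoint union of these sets. The language $\mathcal L^-$ is given by
$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_B\varphi\qquad(p\in P,\ \emptyset\ne B\subseteq A).$$
We write $K_a$ for $D_{\{a\}}$, and $\widehat D_B$, $\widehat K_a$ for the duals.

**Definition 1 (Epistemic model).** A *model* $M=(W,\sim,L)$ has a set $W$ of worlds, an equivalence relation $\sim_a$ for each agent, and a valuation $L:W\to\mathcal P(P)$. It must be *local*: $w\sim_av$ implies $L(w)\cap P_a=L(v)\cap P_a$. We put $\sim_B=\bigcap_{a\in B}\sim_a$, with classes $[w]_B$. The model is *proper* if $\sim_A$ is the identity.

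Formula $D_B\varphi$ is true at $w$ iff $\varphi$ is true throughout $[w]_B$. A *(collective) bisimulation* relates worlds with equal valuations and satisfies the usual forth and back conditions for every $\sim_B$ with $B\neq\emptyset$. Bisimilar worlds satisfy the same formulas. By locality, the quotient map from $M$ to the proper model $M/{\sim_A}$ is a bisimulation.

### 2.2 Structures

A *communication graph* is a reflexive relation $R$ on $A$. Agent $a$ hears from the agents in $Ra=\{b\mid bRa\}$, and $RB=\bigcup_{a\in B}Ra$. The identity graph is $I$.

**Definition 2 (Pattern model).** A *pattern model* $\Pi=(J,\sim,\mathsf{pre},R)$ has a finite set $J$ of actions and equivalence relations $\sim_a$ on $J$. Each action $i$ has a precondition $\mathsf{pre}(i)\in\mathcal L^-$ and a communication graph $R_i$, where $i\sim_aj$ implies $R_ia=R_ja$. The model $M\odot\Pi$ consists of the pairs $(w,i)$ with $M,w\models\mathsf{pre}(i)$. The valuation of $(w,i)$ is $L(w)$, and $(w,i)\sim_a(v,j)$ iff $i\sim_aj$ and $w\sim_{R_ia}v$.

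This is the notion of [21], with distributed knowledge allowed in preconditions. For groups it gives
$$(w,i)\sim_B(v,j)\quad\text{iff}\quad i\sim_Bj\ \text{ and }\ w\sim_{R_iB}v.\tag{1}$$

An *action model* $\mathbf U$ is the special case in which every $R_i$ is $I$, and we then write $M\otimes\mathbf U$. A *communication pattern* is a set $\mathbf R$ of communication graphs. It is the special case with $J=\mathbf R$, preconditions $\top$, and $R\sim_aR'$ iff $Ra=R'a$. Pattern models with all preconditions $\top$ are the *reading event models* of [2].

### 2.3 Updates

**Definition 3 (Update).** An *update* $T$ with a finite set $E$ of events assigns to each model $M=(W,\sim,L)$ a possibly empty model $T(M)$, with domain contained in $W\times E$, such that:

- **no factual change:** the valuation of $(w,e)$ is $L(w)$;
- **perfect recall:** $(w,e)\sim_a(v,f)$ implies $w\sim_av$.

For $E'\subseteq E$, the *outcomes* of $(T,E')$ at $(M,w)$ are the pointed models $(T(M),(w,e))$ with $e\in E'$ and $(w,e)$ in the domain.

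**Definition 4 (Invariance, update equivalence).** Two sets of pointed models are *bisimilar* if each member of either is bisimilar to a member of the other. The pair $(T,E')$ is *invariant* if bisimilar pointed models have bisimilar sets of outcomes. Two such pairs are *update equivalent* if their sets of outcomes are bisimilar at every pointed model.

To read a statement *over finite models* is to restrict Definitions 3 and 4 to finite models. In particular, $T$ then need only be defined on those.

**Definition 5 (First-order update).** An update is *first-order* if there are first-order formulas $\delta_e(x)$ and $\rho_{a,e,f}(x,y)$ that define, in every $M$, the conditions "$(x,e)$ is a world of $T(M)$" and "$(x,e)\sim_a(y,f)$". They may use equality, the relations $\sim_b$, and a unary predicate for each variable.

These formulas may count worlds, detect cycles, and inspect other connected components.

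An update is *finitely based* if, for some finite set of variables, the domain and relations of $T(M)$ do not depend on the valuation of the remaining variables. First-order updates are finitely based. If every $P_a$ is infinite, perfect recall is automatic for finitely based updates. Indeed, suppose that $(w,e)\sim_a(v,f)$ and $w\not\sim_av$. Making an irrelevant variable of $a$ true exactly on $[w]_a$ would then violate locality in the updated model.

**Lemma 6.** *Every pattern model $\Pi$ is a first-order update, and $(\Pi,J')$ is invariant for every $J'\subseteq J$.*

*Proof.* The first claim follows by the standard translation of preconditions. For the second, let $Z$ be a bisimulation between $M$ and $M'$. By (1), relating $(w,i)$ to $(w',i)$ whenever $wZw'$ gives a bisimulation between the updated models. ∎

## 3 Generic models

Fix a finite $P_0\subseteq P$. In this section all formulas, modal or first-order, use only variables in $P_0$, and saturation and automorphisms refer to that signature. Bisimulations still respect all of $P$. We write $w\equiv v$ if $w$ and $v$ satisfy the same modal formulas.

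We use the simplicial view of a proper model (see [8]). A *vertex of colour $a$* is a pair $(a,[w]_a)$, and a world is identified with the set of its $|A|$ vertices. In the *graph* $G$ of the model, two distinct vertices are adjacent if some world contains both. Adjacent vertices have different colours, so cliques have at most $|A|$ vertices. The empty set counts as a clique.

**Definition 7 (Generic model).** A model is *generic* if:

- (G1) it is proper;
- (G2) every clique lies in a world, and $G$ is *chordal*: every cycle of length at least four has a chord;
- (G3) if $w\models\varphi$ and $a\in A$, then infinitely many $v\sim_{A\setminus\{a\}}w$ satisfy $\varphi$;
- (G4) every satisfiable modal formula is true at some world.

A vertex can be referred to by its colour and a world containing it. Equality and adjacency of vertices are then first-order. Hence the generic models are the models of a first-order theory $\mathsf{Gen}$. It has an axiom for each cycle length in (G2), and for each formula and each finite lower bound in (G3).

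### 3.1 Existence

We use two published results.

First, the guarded fragment is decidable and has the finite model property [17]. The same follows for $\mathcal L^-$. Take first-order variables $\bar x=(x_a)_{a\in A}$ and an $|A|$-ary predicate $H$. Translate $p\in P_a$ as $p(x_a)$, and $D_B\psi$ as $\forall(x_a)_{a\notin B}(H\bar x\to\psi^*)$, where $\psi^*$ is the translation of $\psi$. The tuples in $H$ are then the worlds of a model.

Second, we use the covering theorem of Otto [19]. *For every finite hypergraph $(V,S)$ and every $N$ there are a finite hypergraph $(\hat V,\hat S)$ and a map $\pi:\hat V\to V$ such that:*

- *$\pi$ maps each hyperedge bijectively onto a hyperedge, and every hyperedge in $S$ is such an image;*
- *if $\pi\hat s=s$ and $t\in S$, then some $\hat t\in\hat S$ satisfies $\pi\hat t=t$ and $\pi(\hat s\cap\hat t)=s\cap t$;*
- *in the graph of $(\hat V,\hat S)$, every clique lies in a hyperedge, and every cycle of length between $4$ and $N$ has a chord.*

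**Lemma 8.** *(a) Every pointed model is bisimilar to a pointed generic model. (b) For each finite $\Delta\subseteq\mathsf{Gen}$, every finite pointed model is bisimilar to a finite pointed model of $\Delta$.*

*Proof.* Add disjoint components that satisfy the required instances of (G4), and take the quotient by $\sim_A$. In case (b), finitely many finite components suffice. Call the result $M$.

(a) We unravel $M$ as in [14], with duplicates. Consider the forest of sequences
$$w_0\,(B_1,n_1)\,w_1\cdots(B_k,n_k)\,w_k,$$
where $\emptyset\ne B_l\subsetneq A$, $n_l\in\mathbb N$, and $w_{l-1}\sim_{B_l}w_l$. Label the edge from this sequence to its parent by $B_k$, and give the sequence the valuation of $w_k$. Two sequences are $\sim_a$-related if they are joined by a path all of whose labels contain $a$.

Paths in a forest are unique. So the model is proper, and the map to the last world is a bisimulation. The indices $n_l$ give (G3). The vertices are subtrees, and two vertices are adjacent iff they intersect. Such an intersection graph is chordal, and finitely many pairwise intersecting subtrees have a common node [16]. This gives (G2).

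(b) Replace each world $w$ by the pairs $(w,\bar n)$ with $\bar n\in\{1,\dots,m\}^A$. Let $(w,\bar n)\sim_a(v,\bar n')$ iff $w\sim_av$ and $n_a=n'_a$. The result is proper and the projection is a bisimulation. Each world now has $m$ bisimilar worlds in its $(A\setminus\{a\})$-class, for each $a$.

Apply the covering theorem to the hypergraph of vertices and worlds. Take the hyperedges of the cover as worlds, and pull back colours and valuations along $\pi$. Two worlds are $\sim_a$-related if they share their vertex of colour $a$. By the first two properties of the cover, $\pi$ is a bisimulation and the $m$ bisimilar worlds lift to distinct worlds. For large $m$ and $N$ this model satisfies $\Delta$. ∎

### 3.2 Closed sets

Let $G$ be the graph of a generic model. For a set $K$ of vertices, $N(K)$ is the set of its neighbours outside $K$. We write $X+u$ for $X\cup\{u\}$.

A finite set $X$ of vertices is *closed* if $N(K)$ is a clique for every component $K$ of $G-X$. Every clique is closed. This is the convexity of chordless paths studied in [15]. We prove the facts that we need, as our graphs are infinite.

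**Lemma 9.** *Let $X$ be closed.*

*(a) A chordless path with both ends in $X$ lies in $X$.*

*(b) Every component $K$ of $G-X$ contains a vertex $u$ adjacent to all of $N(K)$. For every such $u$, the set $X+u$ is closed. We call the passage from $X$ to $X+u$ a* step.

*(c) Every finite set of vertices is contained in a set reached from $X$ by finitely many steps.*

*Proof.* (a) A maximal segment outside $X$ lies in one component $K$. The two vertices enclosing it lie in $N(K)$, and so they form a chord.

(b) First, if a vertex outside a chordless path is adjacent to both ends, it is adjacent to the whole path. Otherwise two successive neighbours on the path would close a chordless cycle of length at least four.

Choose $u\in K$ with a maximal set $s$ of neighbours in $N(K)$, and suppose that $z\in N(K)\setminus s$. Take a shortest path in $K$ from $u$ to a neighbour $u'$ of $z$, and append $z$. This path is chordless. Every vertex of $s$ is adjacent to both its ends, and hence to $u'$. So $u'$ is adjacent to all of $s+z$, contradicting maximality.

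The components of $K-u$ have their neighbourhoods in the clique $N(K)+u$, and the other components are unchanged. So $X+u$ is closed.

(c) It suffices to reach a single vertex $y$. Starting from $X_0=X$, let $K_l$ be the component of $y$ in $G-X_l$, and take a step $X_{l+1}=X_l+u_l$ with $u_l\in K_l$. Suppose that this never ends.

We have $N(K_{l+1})\subseteq N(K_l)+u_l$, so a vertex that leaves these cliques never returns. The vertices that lie in infinitely many of them therefore form a clique, which is contained in some $X_k$. Take a path in $K_k$ from $u_k$ to $y$. For every $l>k$ it starts outside $K_l$ and ends inside, so it meets $N(K_l)$. One of its vertices thus lies in infinitely many $N(K_l)$, and hence in $X_k$. But the path lies in $K_k$, a contradiction. ∎

For a clique $c$, let $d_c(X,Y)$ be the length of a shortest path in $G-c$ from $X\setminus c$ to $Y\setminus c$, or $\infty$ if there is none. For finite $X$, the condition $d_c(x,X)\ge n$ on a world $x$ is first-order with finitely many parameters. The next lemma is our counterpart of freeness in [19, 7].

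**Lemma 10.** *In an $\omega$-saturated generic model, let $w$ be a world, let $c\subseteq w$, and let $X$ be finite. Then some world $w^*\supseteq c$ satisfies $w^*\equiv w$ and $d_c(w^*,X)=\infty$.*

*Proof.* By saturation it suffices, given $n$ and a formula $\varphi$ true at $w$, to find a $\varphi$-world $w_n\supseteq c$ with $d_c(w_n,X)\geq n$.

Suppose that $Y$ is closed, $v\subseteq Y$ is a $\varphi$-world, and $z\in v$. By (G3) there is a $\varphi$-world $(v\setminus\{z\})+z'$ with $z'\notin Y$. Let $K$ be the component of $z'$ in $G-Y$. Then $N(K)\supseteq v\setminus\{z\}$, and $|N(K)|<|A|$ by Lemma 9(b). So $N(K)=v\setminus\{z\}$. Hence $Y+z'$ is closed, and the neighbours of $z'$ in $Y$ are exactly $v\setminus\{z\}$.

Start with $w_0=w$ and a closed $Y_0\supseteq X\cup w$. Obtain $w_{l+1}$ from $w_l$ by replacing each vertex outside $c$ in turn in this way, enlarging the closed set each time. Let $Y_n$ be the final closed set. Give level $0$ to $Y_0\setminus c$, and level $l$ to $w_l\setminus c$. An edge within $Y_n\setminus c$ changes the level by at most one. A shortest path in $G-c$ from $w_n\setminus c$ to $X\setminus c$ is chordless, so it lies in $Y_n$ by Lemma 9(a). Its length is therefore at least $n$. ∎

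### 3.3 Homogeneity

The *type* of a clique is the set of modal formulas true at some world containing it. If $w\equiv w'$ in generic models, then subcliques of $w$ and $w'$ with the same set $B$ of colours have the same type. For $B\neq\emptyset$ this type is $\{\varphi\mid w\models\widehat D_B\varphi\}$. For $B=\emptyset$ it is fixed by (G4).

A *match* between two generic models is a bijection between closed sets that preserves colours, adjacency, non-adjacency, and the types of cliques. The empty map is a match.

**Lemma 11.** *Let $h:X\to X'$ be a match between $\omega$-saturated generic models. Then $h$ extends along every step. Consequently, $h$ preserves all first-order properties of tuples of worlds contained in $X$.*

*Proof.* Let the step add $u\in K$, put $c=N(K)$, and choose a world $w\supseteq c+u$. As $c$ and $hc$ have the same type, saturation gives a world $w'\supseteq hc$ with $w'\equiv w$. By Lemma 10 we may assume that $d_{hc}(w',X')=\infty$.

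Let $u'\in w'$ have the colour of $u$, and let $G'$ be the graph of the second model. The component of $u'$ in $G'-hc$ avoids $X'$. It is therefore a component of $G'-X'$, with neighbourhood $hc$. So $X'+u'$ is closed, and the neighbours of $u'$ in $X'$ are exactly $hc$. The new cliques lie in $c+u\subseteq w$ and in $hc+u'\subseteq w'$, so their types correspond. Thus $u\mapsto u'$ extends the match.

By (G2), matches send worlds to worlds, and they preserve atomic formulas. By Lemma 9(c), any world can be brought into the domain, and by symmetry into the range. The last claim follows by induction on first-order formulas. ∎

**Corollary 12.** *The theory $\mathsf{Gen}$ is complete. A sentence that is true in all finite models is true in all generic models.*

*Proof.* Apply Lemma 11 to the empty match between $\omega$-saturated elementary extensions of two generic models. If a sentence fails in generic models, its negation follows from a finite part of $\mathsf{Gen}$. That part has a finite model by Lemma 8(b). ∎

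Now fix an $\omega$-saturated generic model $\mathbb M$ in which any two finite tuples of worlds with the same first-order type are related by an automorphism. Every structure has such an elementary extension [18, Ch. 10]. Automorphisms act on vertices and preserve colours. Every match from $\mathbb M$ to itself extends to an automorphism: first extend it until each vertex of its original domain lies in a world within the domain, and then use Lemma 11.

**Lemma 13.** *The following hold in $\mathbb M$.*

*(a) If $w\equiv v$, some automorphism maps $w$ to $v$. It fixes $w\cap v$ pointwise.*

*(b) Let $v\equiv v'$, let $c\subseteq w\cap v\cap v'$, and let $d_c(w,v)=d_c(w,v')=\infty$. Then some automorphism fixes $w$ and maps $v$ to $v'$.*

*(c) For each clique $t$ and world $w$, some automorphism $g$ fixes $t$ pointwise and satisfies $d_t(w,gw)=\infty$.*

*(d) Every first-order formula $\chi(x)$ is equivalent to a modal formula.*

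*Proof.* (a) The colour-preserving bijection from $w$ to $v$ is a match.

(b) The sets $w\setminus c$ and $v\setminus c$ are disjoint, no edge joins them, and no component of $G-(w\cup v)$ has neighbours in both. So $w\cup v$ is closed, and each of its cliques lies in $w$ or in $v$. The same holds for $w\cup v'$. The identity on $w$ and the colour-preserving bijection from $v$ to $v'$ therefore form a match.

(c) If $w\subseteq t$, take the identity. Otherwise $w\setminus t$ lies in one component $K$ of $G-t$. Take a step from $t$ to $t+u$ with $u\in K$. Extend the identity on $t$ as in the proof of Lemma 11, but apply Lemma 10 to $t+u$ instead of $t$. Then $u'\notin K$. An automorphism extending this match moves $K$ to a different component of $G-t$.

(d) By (a), worlds that agree on all modal formulas agree on $\chi$. By saturation, agreement on some finite set of modal formulas suffices. So $\chi$ is equivalent to a Boolean combination of those. ∎

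## 4 Invariant first-order updates are pattern models

### 4.1 Definable information sets

The next proposition is the core of the argument. In model-theoretic terms it is a form of weak elimination of imaginaries [18], or of the existence of least supports [6].

**Proposition 14.** *Let $E$ be finite. Let $\approx$ be an equivalence relation on a set of pairs $(w,e)$, with $w$ in $\mathbb M$ and $e\in E$, that is first-order definable without parameters. For a class $C$, put*
$$c(C)=\bigcap\{w\mid(w,e)\in C\text{ for some }e\}.$$
*If $(w,e)\in C$, $v\equiv w$, and $v\supseteq c(C)$, then $(v,e)\in C$.*

*Proof.* Automorphisms permute the classes, by $g(w,e)=(gw,e)$. Say that a clique *supports* $C$ if every automorphism fixing it pointwise maps $C$ to itself. Every world that occurs in $C$ supports $C$.

**Claim.** If $s$ supports $C$ and $(w,e)\in C$, then $c=s\cap w$ supports $C$.

We first find members of $C$ that are arbitrarily far from $w$ in $G-c$. Suppose that $t\supseteq c$ supports $C$ and that $d_c(w,t)\ge n\ge1$. This holds for $t=s$ and $n=1$. Take $g$ as in Lemma 13(c). Then $gw\equiv w$ and $gw\supseteq c$. Also $(gw,e)\in C$, since $t$ supports $C$. Every path in $G-c$ from $w\setminus c$ to $gw\setminus c$ meets $t$, so
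$$d_c(w,gw)\ \ge\ d_c(w,t)+d_c(t,gw)\ =\ 2\,d_c(w,t)\ \geq\ 2n.$$
As $gw$ supports $C$, we can repeat the argument with $gw$ for $t$.

By saturation there is thus a world $w^*\supseteq c$ with $w^*\equiv w$, $d_c(w,w^*)=\infty$, and $(w^*,e)\approx(w,e)$. Lemma 13(b) now gives:
$$\text{if }v\supseteq c,\ v\equiv w,\text{ and }d_c(w,v)=\infty,\text{ then }(v,e)\approx(w,e).\tag{2}$$

Let $g$ be any automorphism fixing $c$ pointwise. By Lemma 10, choose $v\supseteq c$ with $v\equiv w$ and $d_c(v,w\cup gw)=\infty$. Both $v$ and $g^{-1}v$ satisfy the hypothesis of (2). Hence $(w,e)\approx(v,e)\approx(gw,e)$, so that $gC=C$. This proves the claim.

Take a supporting clique of least size. By the claim it is contained in every world that occurs in $C$. So $c(C)$ supports $C$, and Lemma 13(a) finishes the proof. ∎

### 4.2 Induced pattern models

Given a pattern model $\Pi$ and a map $\kappa:J\to E$, say that $(\Pi,\kappa)$ *realizes $T$ on $M$* if $(w,i)\mapsto(w,\kappa i)$ is an isomorphism from $M\odot\Pi$ to $T(M)$. The next proposition does not assume invariance.

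**Proposition 15.** *Let $T$ be a first-order update, defined at least on finite models, and let $P_0$ be the set of variables in its defining formulas. There is a pair $(\Pi,\kappa)$, with preconditions over $P_0$, such that:*

*(a) it realizes $T$ on every generic model;*

*(b) every finite pointed model is bisimilar to a finite one on which it realizes $T$.*

*Proof.* That the formulas define equivalence relations with perfect recall is a first-order sentence true in all finite models. By Corollary 12 it is true in generic models, so $T$ is defined there as well. Write $\approx_a$ for the relations of $T(\mathbb M)$.

For a world $(w,e)$ of $T(\mathbb M)$, let $C_a(w,e)$ be its $\approx_a$-class, and put
$$B_a(w,e)=\{b\in A\mid v\sim_bw\text{ for all }(v,f)\in C_a(w,e)\}.$$
This is the set of colours of $c(C_a(w,e))$. It depends only on the class, and it contains $a$ by perfect recall. The condition $B_a(x,e)=B$ is first-order.

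By Proposition 14, if $v\sim_{B_a(w,e)}w$ and $v\equiv w$, then $(v,e)\in C_a(w,e)$. By saturation, agreement on some finite set $\Gamma$ of modal formulas suffices. We may take one $\Gamma$ for all $a$ and $e$. Writing $\Gamma(v)$ for the set of formulas in $\Gamma$ true at $v$, we have:
$$\text{if }v\sim_{B_a(w,e)}w\text{ and }\Gamma(v)=\Gamma(w),\text{ then }(v,e)\in C_a(w,e).\tag{3}$$

Define the *observation* of $a$ at $(w,e)$ as
$$o_a(w,e)=\bigl(B_a(w,e),\ \{(\Gamma(v),f)\mid(v,f)\in C_a(w,e)\}\bigr).$$
There are finitely many possible observations, and each condition $o_a(x,e)=o$ is first-order. We claim that
$$(w,e)\approx_a(v,f)\quad\text{iff}\quad o_a(w,e)=o_a(v,f)\ \text{ and }\ w\sim_{B_a(w,e)}v.\tag{4}$$
The direction from left to right is immediate. Conversely, the pair $(\Gamma(v),f)$ occurs in $o_a(v,f)$ and hence in $o_a(w,e)$. So some $(v',f)\in C_a(w,e)$ has $\Gamma(v')=\Gamma(v)$. For $B=B_a(w,e)=B_a(v',f)$ we have $v\sim_Bw\sim_Bv'$. By (3), $(v,f)\in C_a(v',f)=C_a(w,e)$.

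We now define the *induced pattern model* $\Pi$. Its actions are the tuples $i=(e,(o_a)_{a\in A})$ that occur as $(e,(o_a(w,e))_{a\in A})$ for some $w$. For such an action:

- $\kappa i=e$;
- $R_ia$ is the first component of $o_a$;
- $i\sim_aj$ iff $i$ and $j$ have the same observation for $a$;
- $\mathsf{pre}(i)$ defines in $\mathbb M$ the set of those $w$ for which $(w,e)$ exists and has these observations.

The preconditions exist by Lemma 13(d). By (4), $(\Pi,\kappa)$ realizes $T$ on $\mathbb M$.

That $(\Pi,\kappa)$ realizes $T$ is expressed by a first-order sentence. By Corollary 12 this sentence follows from $\mathsf{Gen}$, which gives (a). By compactness it follows from a finite part of $\mathsf{Gen}$, so Lemma 8(b) gives (b). ∎

As $\mathsf{Gen}$ is recursively enumerable, a suitable $(\Pi,\kappa)$ can be computed from the defining formulas: search for such a pair together with a derivation of this sentence.

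**Theorem 16.** *Let $T$ be a first-order update and let $E'\subseteq E$. Then $(T,E')$ is invariant iff it is update equivalent to a multi-pointed pattern model. This also holds over finite models.*

*Proof.* One direction is Lemma 6. For the other, take $(\Pi,\kappa)$ from Proposition 15 and put $J'=\kappa^{-1}E'$. Given $(M,w)$, choose a bisimilar $(M^*,w^*)$ on which $(\Pi,\kappa)$ realizes $T$. It exists by Lemma 8(a) and Proposition 15(a), and it can be taken finite in the finite case by Proposition 15(b).

By invariance, the outcomes of $(T,E')$ at $(M,w)$ are bisimilar to its outcomes at $(M^*,w^*)$. These are isomorphic to the outcomes of $(\Pi,J')$ at $(M^*,w^*)$. By Lemma 6, those are bisimilar to the outcomes of $(\Pi,J')$ at $(M,w)$. ∎

Call $T$ *bounded* if there is a $k$ such that, for all $M$, $w$, and $a$, the worlds $(v,e)$ of $T(M)$ with $v\sim_aw$ fall into at most $k$ classes of agent $a$. Informally, each agent receives a bounded number of bits.

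**Corollary 17.** *Up to update equivalence, over all models and over finite models:*

*(a) the multi-pointed action models are exactly the invariant $(T,E')$ with $T$ first-order and bounded;*

*(b) the multi-pointed reading event models are exactly the invariant $(T,E')$ with $T$ defined by first-order formulas that mention no propositional variable.*

*Proof.* (a) An action model is bounded by its number of actions. Conversely, boundedness by $k$ is a first-order sentence, so it holds in $\mathbb M$ by Corollary 12. Suppose that the induced pattern model has $b\in R_ia$ with $b\ne a$. Take $w\models\mathsf{pre}(i)$ in $\mathbb M$. By (G3), infinitely many $v\sim_{A\setminus\{b\}}w$ satisfy $\mathsf{pre}(i)$. They lie in $[w]_a$, and by (G1) they lie in different $b$-classes. The worlds $(v,i)$ then lie in infinitely many $a$-classes, a contradiction. So every $R_i$ is $I$.

(b) Reading event models are definable without variables. Conversely, if $P_0=\emptyset$, every satisfiable precondition is equivalent to $\top$. ∎

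This accounts for the incomparability found in [9]. Action models may inspect the valuation but convey boundedly much information. Communication patterns ignore the valuation but may convey entire local states.

### 4.3 Standard bisimulation and non-local variables

A *Kripke model* is a model that need not be local. A *standard bisimulation* satisfies forth and back for single agents only. In the next theorem, Definitions 3–5 are read for Kripke models and standard bisimulation.

An *action model with revelation* is an action model whose preconditions use only the modalities $K_a$, together with a union $O_a$ of $\sim_a$-classes of actions for each agent $a$. It is executed as usual, except that for $i\in O_a$ the relation $(w,i)\sim_a(v,j)$ also requires $w=v$. As in Lemma 6, it is first-order and preserves standard bisimilarity.

**Theorem 18.** *Let $T$ be a first-order update of Kripke models. For standard bisimulation, $(T,E')$ is invariant iff it is update equivalent to a multi-pointed action model with revelation. If $T$ is also bounded, no revelation is needed. This also holds over finite models.*

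*Proof.* Assume invariance. Add an agent $0$ who owns all variables. For a local model $N$ over $A\cup\{0\}$, let $N^-$ be the Kripke model obtained by forgetting $\sim_0$. Let $T^+(N)$ be $T(N^-)$, with $(w,e)\sim_0(v,f)$ iff $w\sim_0v$. Then $T^+$ is a first-order update of local models. Let $(\Pi,\kappa)$ be induced by $T^+$, and put $J'=\kappa^{-1}E'$.

Forgetting $\sim_0$ turns collective bisimulations into standard ones. The argument for Theorem 16 therefore shows that the outcomes of $(T,E')$ at $(N^-,w)$ are standardly bisimilar to those of $(\Pi,J')$ at $(N,w)$, with $\sim_0$ forgotten.

Call a Kripke model *thin* if $\sim_a\cap\sim_b$ is the identity whenever $a\neq b$. For thin $M$, let $N$ be $M$ with the identity as $\sim_0$. In $N$, the relation $\sim_B$ is the identity unless $B=\{a\}$ with $a\in A$. Delete the modalities $D_B$ for all other $B$ from the preconditions of $\Pi$, and put $O_a=\{i\mid R_ia\ne\{a\}\}$. This gives an action model with revelation whose execution on any thin $M$ is $(N\odot\Pi)^-$. It is therefore equivalent to $(T,E')$ on thin models.

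Both updates are invariant, so it remains to find a thin model standardly bisimilar to a given $M$. Take the pairs $(w,z)$ with $z$ a finite subset of $W\times A$, and let
$$(w,z)\sim_a(v,z')\quad\text{iff}\quad w\sim_av\ \text{ and }\ z\mathbin{\triangle}z'=\{(w,a)\}\mathbin{\triangle}\{(v,a)\}.$$
These are equivalence relations, and the projection is a standard bisimulation. If the condition holds for two different agents, then $w=v$ and $z=z'$. The model is finite when $M$ is.

If $T$ is bounded, then so is $T^+$. The proof of Corollary 17(a) then shows that every $O_a$ is empty. ∎

## 5 Reducible updates are pattern models

We return to local models and collective bisimulation. Update mechanisms are often designed so that their modalities can be eliminated. We show that this requirement also leads to pattern models, provided that formulas may name the event that occurred.

**Definition 19 (Reducible update).** Extend $\mathcal L^-$ with atoms $\mathsf{last}_f$, where $\mathsf{last}_f$ is true at $(w,e)$ iff $e=f$. For $\varphi$ in this language, let $M,w\models\langle T,e\rangle\varphi$ iff $(w,e)$ is a world of $T(M)$ that satisfies $\varphi$. The update $T$ is *reducible* if every $\langle T,e\rangle\varphi$ is equivalent to a formula of $\mathcal L^-$.

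Pattern models are finitely based and reducible. The cases of atoms and Boolean connectives are routine, and (1) gives the validity
$$\langle\Pi,i\rangle\widehat D_B\varphi\ \leftrightarrow\ \mathsf{pre}(i)\wedge\bigvee_{j\sim_Bi}\widehat D_{R_iB}\langle\Pi,j\rangle\varphi.$$

**Theorem 20.** *Let every $P_a$ be infinite, and let $T$ be a finitely based, reducible update. Then every $(T,E')$ is update equivalent to a multi-pointed pattern model.*

*Proof.* For each agent $b$, choose a variable $q_b\in P_b$ outside the finite set on which $T$ depends. Let $M^v$ be $M$ with each $q_b$ made true exactly on $[v]_b$. Then $q=\bigwedge_bq_b$ is true exactly on $[v]_A$. Let $\psi_{e,B,f}\in\mathcal L^-$ be equivalent to $\langle T,e\rangle\widehat D_B(q\wedge\mathsf{last}_f)$. As $T(M^v)$ and $T(M)$ have the same domain and relations,
$$M^v,w\models\psi_{e,B,f}\quad\text{iff}\quad(w,e)\sim_B(v',f)\text{ in }T(M)\text{ for some }v'\sim_Av.\tag{5}$$

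In the standard translation of $\psi_{e,\{a\},f}$, replace each atom $q_b(z)$ by $z\sim_by$, for a fresh variable $y$. By (5), the resulting formulas $\rho_{a,e,f}(x,y)$ define the relations of $T(M)$ for proper $M$, and $\rho_{a,e,e}(x,x)$ defines the domain. Properness is first-order. Hence the update that equals $T$ on proper models, and is empty elsewhere, is first-order.

Proposition 15 gives a pair $(\Pi,\kappa)$ that realizes $T$ on generic models. Its preconditions do not mention any $q_b$. Two facts hold on generic models:

- distinct actions with the same image under $\kappa$ have incompatible preconditions;
- $\psi_{e,B,f}$ is equivalent to $\bigvee_{\kappa i=e}\langle\Pi,i\rangle\widehat D_B\bigl(q\wedge\bigvee_{\kappa j=f}\mathsf{last}_j\bigr)$.

Both are expressible in $\mathcal L^-$, so by Lemma 8(a) they hold on all models. Evaluate the second at $(M^v,w)$. Together with (5), it shows that the following are equivalent:

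- (i) $(w,e)\sim_B(v',f)$ in $T(M)$, for some $v'\sim_Av$;
- (ii) $(w,i)\sim_B(v',j)$ in $M\odot\Pi$, for some $v'\sim_Av$ and some $i,j$ with $\kappa i=e$ and $\kappa j=f$.

Taking $v=w$ and $f=e$, we see that $(w,e)$ exists iff some $(w,i)$ with $\kappa i=e$ exists. By the first fact, this $i$ is unique.

Relate $(w,e)$ in $T(M)$ to $(w',i)$ in $M\odot\Pi$ whenever $w\sim_Aw'$ and $\kappa i=e$. In that case $(w,i)$ also exists and $(w,i)\sim_A(w',i)$. Related worlds have equal valuations by locality. Forth follows from (i)⇒(ii) and the uniqueness of $i$, and back follows from (ii)⇒(i). So this relation is a bisimulation, and $(T,E')$ is update equivalent to $(\Pi,\kappa^{-1}E')$. ∎

## 6 A normal form with history variables

In the history-based semantics of [9], agents record whom they heard from. We need only one round. The model $M\mathbin{\dot\odot}\mathbf R$ is $M\odot\mathbf R$ with new local variables $h_{a,B}$, where $h_{a,B}$ is true at $(w,R)$ iff $Ra=B$. We write $h_R$ for $\bigwedge_ah_{a,Ra}$. Let $\mathbf{All}$ be the pattern of all communication graphs, called fully asynchronous in [8].

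**Theorem 21.** *For every pattern model $\Pi$ there is an action model $\mathbf U$ with the same actions such that, for every $M$, the map $(w,i)\mapsto((w,R_i),i)$ is an isomorphism from $M\odot\Pi$ to $(M\mathbin{\dot\odot}\mathbf{All})\otimes\mathbf U$ with its history variables erased.*

*Proof.* The preconditions of $\Pi$ concern $M$, whereas those of $\mathbf U$ are evaluated after communication. We therefore define a translation $\varphi\mapsto\varphi^\flat$ such that, for all $R$,
$$M\mathbin{\dot\odot}\mathbf{All},(w,R)\models\varphi^\flat\quad\text{iff}\quad M,w\models\varphi.$$
The translation fixes atoms and commutes with the Boolean connectives. By locality we can put $(D_A\psi)^\flat=\psi^\flat$. For $B\ne A$, choose $a\notin B$. Let $S$ be the graph with $Sa=A$ and $Sb=\{b\}$ for $b\ne a$, and put
$$(D_B\psi)^\flat=D_B\bigl(h_{a,A}\to K_a(h_S\to D_B\psi^\flat)\bigr).$$
At $(w,R)$, this formula evaluates $\psi^\flat$ at the ends of all paths
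$$(w,R)\sim_B(v,R')\sim_a(v',S)\sim_B(v'',R'')\qquad\text{with }R'a=A.$$
By (1), such a path has $w\sim_Bv\sim_Av'\sim_Bv''$. Conversely, every $v''\sim_Bw$ is reached. Take $v=v'=w$ and $R''=S$, and obtain $R'$ from $R$ by letting $a$ hear everyone. So the worlds $v''$ reached are exactly those in $[w]_B$, and the translation is correct by induction.

Let $\mathbf U$ have the actions and relations of $\Pi$, with preconditions $h_{R_i}\wedge\mathsf{pre}(i)^\flat$. The resulting worlds are the $((w,R_i),i)$ with $M,w\models\mathsf{pre}(i)$. Two of them, $((w,R_i),i)$ and $((v,R_j),j)$, are $\sim_a$-related iff $w\sim_{R_ia}v$, $R_ia=R_ja$, and $i\sim_aj$. The last condition implies the second, so this is the relation of $M\odot\Pi$. ∎

Both stages are first-order definable and preserve bisimilarity. With Theorem 16 we obtain:

**Corollary 22.** *Up to update equivalence, the invariant first-order updates are exactly those that execute $\mathbf{All}$ with history variables, then execute a multi-pointed action model, and then erase the history variables.*

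Without history variables, even arbitrarily long compositions of the two mechanisms can fall short.

**Proposition 23.** *Let $A=\{a,b,c\}$, with infinitely many variables for each agent. Some pointed pattern model is not update equivalent to any finite composition of multi-pointed action models and communication patterns without history variables.*

*Proof.* Let $\Pi$ have actions $i$ and $j$, both with precondition $\top$, where $R_i=I\cup\{(a,b)\}$ and $R_j=I$. Only $a$ confuses the two actions. Thus $c$ learns whether the message from $a$ reached $b$, and learns nothing else.

Suppose that a composition is equivalent to $(\Pi,\{i\})$. For each agent $x$, choose $q_x\in P_x$ that occurs in none of its preconditions. Let $M$ consist of the eight valuations of $q_a,q_b,q_c$, with all other variables false, where $x$ knows exactly the value of $q_x$. Write $\mathit{Kw}_x\varphi$ for $K_x\varphi\vee K_x\neg\varphi$, and put $\iota=\neg\mathit{Kw}_cq_a\wedge\neg\mathit{Kw}_cq_b$. Every $(w,i)$ in $M\odot\Pi$ satisfies
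$$\varphi=\iota\wedge K_c\mathit{Kw}_bq_a\wedge\widehat K_a(\iota\wedge\neg\mathit{Kw}_bq_a).$$

When the composition is executed on $M$, every precondition has a constant truth value, because its variables are false everywhere. Each action model therefore either fails to execute or returns a pointed model bisimilar to its input. By Lemma 6 we can omit the action models. So $\varphi$ holds at some world $(w,\sigma)$ of a model $M\odot\mathbf R_1\odot\dots\odot\mathbf R_n$.

For $\sigma=R_1\dots R_n$, put $\sigma x=R_1(\cdots(R_nx)\cdots)$. By (1), the worlds that $x$ considers possible at $(v,\sigma)$ project exactly onto $[v]_{\sigma x}$. So $\mathit{Kw}_xq_y$ holds at $(v,\sigma)$ iff $y\in\sigma x$. The truth of $\varphi$ now gives $\sigma c=\{c\}$, and also a sequence $\tau$ with $\tau c=\{c\}$ and $a\notin\tau b$. Agent $c$ hears only herself in every round of both sequences, so $(w,\sigma)\sim_c(w,\tau)$. This contradicts $K_c\mathit{Kw}_bq_a$. ∎

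## 7 Conclusions and further research

For updates with finitely many events, no factual change, and perfect recall, pattern models express exactly the first-order dynamics that is invariant under collective bisimulation. Action models are its bounded part, and reading events are its variable-free part. With history variables, one communication pattern followed by one action model already gives all of it.

The hypotheses indicate where further mechanisms should be sought. Events could range over the worlds of the model, as when a faulty agent sends an arbitrary state that she considers possible. Updates could be defined in monadic second-order logic, which would include preconditions involving common knowledge. The relations could describe belief instead of knowledge. Our results do not cover these cases. Our construction is also effective without being quantitative, and it leaves open how large the induced pattern model must be.
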